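# Support Alignment Through a Sublevel Set: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Tong et al. (2022): for densities bounded above and below on their supports, the symmetric support difference of two distributions vanishes exactly when it vanishes for their images under the optimal log-loss discriminator. We derive both implications from one identity, which says that the discriminator preserves the mass each distribution places on the support of the other. The identity follows in three lines once the support is written as a sublevel set of the discriminator. The proof uses no auxiliary lemma and no argument by contradiction. It also works under a weaker hypothesis and covers support containment.

## 1 Introduction

Matching two distributions can be too strict a goal, for instance in domain adaptation when class proportions differ. Tong et al. (2022) proposed matching only the supports. Their method rests on a reduction to one dimension: whether two supports agree can be decided from the outputs of an optimal discriminator.

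Their proof treats the two implications separately. One relies on a preliminary proposition and on a claim about supports of pushforwards, which is stated without proof and needs the density assumption. The other argues by contradiction and estimates an expected distance from below.

In this note, we compare the masses of two nested sets, which settles both implications together. The note is organized as follows, with complete proofs in Appendix A.

1. In Section 2, we state the theorem under its original hypothesis, together with the identity behind it. The whole proof is Appendix A.1.
2. In the remarks of Section 2.2, we record what else the argument gives and show that both implications can fail without the hypothesis. The main proof does not depend on these remarks.
3. In Section 3, we compare the argument with the original one.

## 2 SSD divergence and the optimal discriminator

**Notation.** Let $p,q$ be Borel probability measures on $\mathcal X=\mathbb R^n$ with densities $p(x),q(x)$. On both $\mathcal X$ and the real line, $d$ denotes a metric inducing the usual topology, and $d(x,F)=\inf_{y\in F}d(x,y)$. The support $\operatorname{supp}(\mu)$ is the smallest closed set of $\mu$-mass one. As in Tong et al. (2022), a density is taken to be zero outside its support. The pushforward is $[f_\sharp\mu](B)=\mu(f^{-1}(B))$.

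### 2.1 Measuring support mismatch

The *symmetric support difference* (SSD) divergence of Tong et al. (2022) is

$$
\mathcal D_\triangle(\mu,\nu)=\mathbb E_{x\sim\mu}\big[d(x,\operatorname{supp}(\nu))\big]+\mathbb E_{x\sim\nu}\big[d(x,\operatorname{supp}(\mu))\big]. \tag{1}
$$

The optimal log-loss discriminator (Goodfellow et al., 2014) is

$$
f^*(x)=\frac{p(x)}{p(x)+q(x)},\qquad x\in\Omega:=\operatorname{supp}(p)\cup\operatorname{supp}(q). \tag{2}
$$

Both measures live on $\Omega$, so we regard $f^*$ as a map $\Omega\to[0,1]$.

### 2.2 Reduction to one dimension

The last sentence of the following statement is Theorem 2.1 of Tong et al. (2022).

**Theorem 2.1.** *Assume that, for some constant $C>0$,*

$$
\tfrac1C<p(x)<C\ \text{ on }\operatorname{supp}(p),\qquad \tfrac1C<q(x)<C\ \text{ on }\operatorname{supp}(q). \tag{3}
$$

*Then*

$$
p\big(\operatorname{supp}(q)\big)=[f^*_\sharp p]\big(\operatorname{supp}(f^*_\sharp q)\big),\qquad
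q\big(\operatorname{supp}(p)\big)=[f^*_\sharp q]\big(\operatorname{supp}(f^*_\sharp p)\big). \tag{4}
$$

*In particular, $\mathcal D_\triangle(p,q)=0$ if and only if $\mathcal D_\triangle(f^*_\sharp p,f^*_\sharp q)=0$.*

The key observation is that $\operatorname{supp}(q)$ is exactly the set where $p\le C^2q$, and hence a sublevel set of $f^*$. It therefore contains the preimage of $\operatorname{supp}(f^*_\sharp q)$. What is left over has no $q$-mass, and so no $p$-mass either.

We add three remarks.

**Remark 2.1.1 (weaker hypothesis).** The proof of the first identity in (4) uses only two facts: $p+q>0$ on $\Omega$, so that (2) is defined, and $p\le Mq$ on $\operatorname{supp}(q)$ for some finite $M$. The densities may be taken with respect to any common measure. Thus finitely supported distributions are covered, as are unbounded supports, which (3) can exclude.

A closed set has $\mu$-mass one exactly when it contains $\operatorname{supp}(\mu)$. So this one-sided hypothesis already gives

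$$
\operatorname{supp}(p)\subseteq\operatorname{supp}(q)\iff\operatorname{supp}(f^*_\sharp p)\subseteq\operatorname{supp}(f^*_\sharp q).
$$

Tong et al. (2022) suggest such containment as an objective for future work.

**Remark 2.1.2 (size of the divergence).** The one-dimensional divergence is comparable to the mass lying outside the common support. The lower bound below is implicit in the original proof.

**Proposition 2.1.** *Assume (3), take $d(s,t)=|s-t|$ on the line, and put $m=p(\Omega\setminus\operatorname{supp}(q))+q(\Omega\setminus\operatorname{supp}(p))$. Then*

$$
\frac{m}{1+C^2}\le\mathcal D_\triangle(f^*_\sharp p,f^*_\sharp q)\le m.
$$

**Remark 2.1.3 (role of the hypothesis).** Neither implication holds for arbitrary densities.

**Proposition 2.2.** *There are pairs of bounded densities on $\mathbb R$ such that, respectively,*

1. *$\mathcal D_\triangle(p,q)=0$ and $\mathcal D_\triangle(f^*_\sharp p,f^*_\sharp q)>0$;*
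2. *$\mathcal D_\triangle(p,q)>0$ and $\mathcal D_\triangle(f^*_\sharp p,f^*_\sharp q)=0$.*

## 3 Comparison with the original proof

**Forward implication.** Tong et al. (2022, Appendix A.2) first apply their Proposition 2.1, which states that SSD vanishes exactly for equal supports. They then assert that every map sends distributions with equal supports to distributions with equal supports. By Proposition 2.2(1) above, this can fail even for $f^*$. Their conclusion is correct under (3), but it needs the additional step that $p$ and $q$ then have the same null sets.

**Reverse implication.** They suppose that one term of (1) is positive and find an atom of $f^*_\sharp p$ at $1$. They then choose an interval $(1-\alpha,1]$ that $f^*_\sharp q$ does not charge. Bounding the expected distance from below by the mass of the atom times $\alpha$ gives a contradiction.

**The present argument.** Identity (4) replaces both parts, including the omitted step. It needs no characterization of equal supports, no atom and no estimate of a distance.

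Two ingredients come from the original: the threshold $C^2/(1+C^2)$, and the fact that an expected distance to a closed set vanishes only when the set has full mass. Both are proved again below. The simplification lies in using the threshold to describe the support exactly, and then comparing masses.

## 4 Related work

**Support alignment.** The theorem is due to Tong et al. (2022). The same project is presented in a workshop paper (Tong et al., 2021) and a thesis (Tong, 2022). Our comparison is with the conference version, whose proof is the simplest earlier one we know. Dhouib & Maghsudi (2022) support the objective with risk bounds, and Nguyen et al. (2023) use the one-dimensional reduction for conditional supports. Bounded density ratios underlie the relaxed alignment of Wu et al. (2019).

**Precision and recall.** The masses on the left sides of (4) are familiar as extreme precision and recall (Sajjadi et al., 2018). Simon et al. (2019) express precision–recall curves through the errors of likelihood ratio tests, which is the closest idea to (4) that we know. Those curves depend only on measure-theoretic structure. SSD depends on topological supports, and this is why a hypothesis such as (3) is needed.

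**Sufficiency and overlap.** That the likelihood ratio is a sufficient statistic for a pair of distributions is classical (Halmos & Savage, 1949). In causal inference, $f^*$ is the propensity score for groups of equal size, and it is routinely used to assess common support (Stuart, 2010). The translation between bounds on this score and bounds on the density ratio is also standard (D'Amour et al., 2021). None of these results is assumed in our proof.

## 5 Conclusion and future work

The reduction of support alignment to one dimension follows from a single identity between masses, because each support is cut out by a threshold on the optimal discriminator. Like the original theorem, our argument concerns the exact optimum $f^*$. It does not address how much of (4) survives for a discriminator trained on finite samples.

## A Proofs

### A.1 Proof of Theorem 2.1

Write $f=f^*$, $T=\operatorname{supp}(q)$, $K=\operatorname{supp}(f_\sharp q)$, $M=C^2$ and $c=M/(1+M)$. By (3), we have $p(x)<C<Mq(x)$ on $T$, and $q(x)=0<p(x)$ on $\Omega\setminus T$. Hence

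$$
T=\{x\in\Omega: p(x)\le Mq(x)\}=f^{-1}([0,c]).
$$

The closed interval $[0,c]$ thus has $f_\sharp q$-mass one, so it contains $K$. Therefore $A=f^{-1}(K)$ is a subset of $T$ with $q(A)=1$, and

$$
p(T\setminus A)\le M\,q(T\setminus A)=0.
$$

So $p(T)=p(A)=[f_\sharp p](K)$, which is the first identity in (4). The second follows by exchanging $p$ and $q$, which only reflects the outputs by $t\mapsto1-t$.

The distance to a closed set is zero on that set and positive elsewhere. Hence $\mathcal D_\triangle(\mu,\nu)=0$ if and only if $\mu(\operatorname{supp}(\nu))=\nu(\operatorname{supp}(\mu))=1$. By (4), this condition is the same for $(p,q)$ as for $(f_\sharp p,f_\sharp q)$. ∎

### A.2 Proof of Proposition 2.1

Keep the notation of A.1. The function $d(f(x),K)$ vanishes on $A$, the set $T\setminus A$ is $p$-null, and $f=1$ on $\Omega\setminus T$. Thus

$$
\mathbb E_{t\sim f_\sharp p}[d(t,K)]=d(1,K)\,p(\Omega\setminus T).
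$$

Since $K$ is a nonempty subset of $[0,c]$, we have $1/(1+C^2)\le d(1,K)\le1$. Adding the same bounds with $p$ and $q$ exchanged proves the claim. ∎

### A.3 Proof of Proposition 2.2

1) Let $N\subset[0,1]$ be closed and nowhere dense with Lebesgue measure $1/2$, for example the Smith–Volterra–Cantor set. Let $p$ be uniform on $[0,1]$ and $q$ uniform on $[0,1]\setminus N$.

Every open interval meeting $[0,1]$ contains a subinterval of $[0,1]\setminus N$. Both supports therefore equal $[0,1]$, and $\mathcal D_\triangle(p,q)=0$. However, $f^*=1$ on $N$ and $f^*=1/3$ on $[0,1]\setminus N$. So $f^*_\sharp p=\frac12\delta_{1/3}+\frac12\delta_1$ and $f^*_\sharp q=\delta_{1/3}$, whose divergence is $\frac12d(1,1/3)>0$.

2) Let $p(x)=1/2$ on $[-1,1]$ and $q(x)=2x$ on $[0,1]$. Then $p(\operatorname{supp}(q))=1/2$, so $\mathcal D_\triangle(p,q)>0$.

The discriminator equals $1$ on $[-1,0]$ and $1/(1+4x)$ on $[0,1]$. It is continuous on $\Omega$ and maps each of the two supports onto $[1/5,1]$. Every neighbourhood of a point of $[1/5,1]$ therefore has a preimage of positive mass under both $p$ and $q$. Both pushforwards thus have support $[1/5,1]$, and their divergence is zero. ∎
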